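# Minimax Regret for Online Fair Allocation of Reusable Resources

Claude

*Autonomous unpublished manuscript*

Systems that lend out reusable resources often have to serve several objectives while learning their workload. Liu and Hajiesmaili modeled this task as max-min fair allocation of $C$ reusable units under bandit feedback. They obtained competitive ratio $1-O(\sqrt{\log C/C})$ with an additive loss of order $T^{2/3}$. In the same model and against the same benchmark, we obtain ratio exactly $1$ at every capacity, with regret

$$\tilde O\Big(\sqrt{JKT\max\{1,d/C\}}+JKd\Big).$$

Here $J$ is the number of request types, $K$ is the number of actions, and $d$ bounds the usage durations. The horizon $T$ is unknown, and the number of objectives enters only through logarithms. A lower bound shows that the leading term is optimal in $J,K,d,C$ and $T$, up to logarithmic factors. The algorithm uses exchangeability to make the unknown system emulate a known one exactly. The analysis rests on a tail bound for the opportunity costs of an optimal policy.

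**Key words:** Resource allocation, Fairness, Online learning, Minimax regret

## 1 Introduction

A server or a hospital bed becomes available again after a random period of use. Its operator may care about several quantities, such as revenue, service quality and emissions, without knowing how each decision affects them. Liu and Hajiesmaili [1] formalized this problem with a max-min objective. A policy has an $(\alpha,\beta)$-competitive guarantee if

$$\mathrm{ALG}\ge \alpha\cdot \mathrm{OPT}^*-\tilde O(T^{\beta-1}), \tag{1}$$

where ALG is its time-averaged objective and $\mathrm{OPT}^*$ is that of the best non-anticipatory policy that knows the distributions. Their main theorem gives $(1-O(\sqrt{\log C/C}),\,2/3)$. They ask whether the exponent $2/3$ can be lowered, and what the matching lower bound is.

A sharp answer faces two obstacles. First, ratio $1$ means competing with a dynamic program whose state space can be exponential in $C$. Fairness makes this harder: a policy that is optimal for a weighted sum of utilities is stable under estimation error in that sum, but need not be stable in each utility. Second, one unexpectedly long job can cost order $d$, which suggests regret of order $\sqrt{dT}$. The correct order turns out to be $\sqrt{dT/C}$ for $C\le d$.

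**Contributions.** Throughout, $\sigma=\max\{1,d/C\}$.

► *Algorithm design.* Section 4 presents Exact Emulation with Pessimistic Planning (EE-PP). It plans in a pessimistic model and converts real observations into virtual ones that have exactly the law of that model. The planned utilities therefore carry over to all objectives at once.

► *Competitive analysis.* EE-PP is $(1,1/2)$-competitive for every $C$, with regret $\tilde O(\sqrt{JK\sigma T}+JKd)$ (Theorem 2). The bound does not involve the smallest arrival probability.

► *Lower bound.* Every policy has worst-case regret $\Omega(\sqrt{JK\sigma T})-d$ (Theorem 3). This determines the minimax regret up to logarithms once $T$ exceeds a constant times $JKd\min\{C,d\}$.

► *Extensions.* The planning step of EE-PP has polynomial size only for fixed $C$. A second policy runs in polynomial time for all $C$, and has the ratio of [1] with our additive term (Theorem 4). Under quasi-full feedback, the factor $K$ disappears from both minimax bounds (Theorem 5).

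## 2 Related Works

We discuss work on reusable resources and on fairness. Table 1 lists the closest results.

**Table 1.** Guarantees for max-min allocation of reusable resources

| Paper | Mean outcomes | Ratio | Cumulative additive loss |
|---|---|---|---|
| [2] | revealed on arrival | $1-\tilde O(C^{-1/2})$ | $\tilde O(\sqrt T)$, other parameters fixed |
| [1] | unknown | $1-O(\sqrt{\log C/C})$ | $\tilde O(JdT^{2/3}+d^3+d/p_{\min}+\sum_jK/p_j)$ |
| Theorem 2 | unknown | $1$ | $\tilde O(\sqrt{JK\sigma T}+JKd)$ |
| Theorem 3 | unknown | $1$ | at least $\Omega(\sqrt{JK\sigma T})-d$ |

### 2.1 Reusable Resource Allocation

**Online setting.** Zhang and Cheung [2] study max-min allocation with an unknown arrival law, and [1] adds bandit feedback. Faw et al. [3] learn a $1/2$-competitive policy for one unit. Their work is cited in [1] as an obstacle to $\alpha=1$. However, their benchmark is a prophet who sees all realizations, so the obstacle does not apply to $\mathrm{OPT}^*$. Weber et al. [4] obtain square-root regret for admission control with one objective and exponential service times.

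**Bayesian setting.** With known distributions, policies guided by a fluid linear program have ratios tending to $1$ as $C$ grows [5, 6]. Theorem 4 uses the discarding idea of [1, 6].

### 2.2 Fairness in Resource Allocation

When $C\ge d$, capacity never binds. The problem is then a contextual bandit with a concave objective, for which square-root regret is known [7, 8]. For Markov decision processes, Cheung [9] treats concave objectives and obtains square-root regret for smooth ones. Cost constraints are treated in [10, 11]. Tabular bounds of this kind grow polynomially with the number of states.

We borrow three further ideas. Exchangeability is used to produce variables with an exactly known law in conformal prediction [12] and in replica–surrogate matching [13]. Our planning step follows the explore-or-exploit principle of Kearns and Singh [14]. The change of measure in our lower bound follows [15]. The standard concentration and divergence inequalities we use can be found in [16].

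## 3 System Model

The model is that of [1]. At step $t$, a request arrives with type $j(t)\in[J]$, drawn i.i.d. from $p$. The controller rejects it or, if one of the $C$ units is free, admits it with an action $k\in[K]$. We call $a=(j,k)$ an *arm* and an admitted request a *job*.

A job has an outcome $(R(t),D(t))\in[-1,1]^I\times[d]$, drawn independently of the past from a law that depends only on its arm. The coordinates may be correlated. The job holds a unit in steps $t,\dots,t+D(t)-1$. A rejection gives $R(t)=0$.

For arm $a$, let $r_{i,a}$ be the mean of utility $i$, and let $S_a(u)=\mathbf P(D>u)$ for $1\le u<d$. We write $a_t$ for the arm used at step $t$. Quantities indexed by $a_t$ are zero if nothing is admitted.

**Feedback model.** The controller sees $j(t)$ before acting. As in [1], it sees the outcome of the chosen action, including its duration, in the same step. It knows $I,J,K,C,d$, but neither the distributions nor $T$.

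**Objective.** Let $\mathrm{OPT}^*$ be the supremum of $\min_i\mathbf E[\frac1T\sum_{t\le T}R_i(t)]$ over non-anticipatory policies that know the distributions and $T$. Define

$$\mathrm{Reg}(T)=T\cdot\mathrm{OPT}^*-\min_i\mathbf E\sum_{t\le T}R_i(t).$$

## 4 Algorithm

### 4.1 Preliminaries

A *scalar model* $(p,S,f)$ pays $f_a$ for each job of arm $a$. We allow $\sum_jp_j<1$, with the missing mass assigned to the empty arrival $\varnothing$.

The state $s\in\{0,\dots,d-1\}^C$ lists the residual usage times, with zero meaning free. A rejection leads to $s^-=(s-1)^+$. A job of duration $u$ leads to $s\oplus u$, which is $s^-$ with the coordinate of the first free unit of $s$ set to $u-1$. Thus $s\oplus1=s^-$.

Let $V_n(s)$ be the optimal expected reward over $n$ steps. Define the *opportunity cost* $g_n(s,u)=V_n(s^-)-V_n(s\oplus u)$. Then $V_0=0$ and

$$V_{n+1}(s)=V_n(s^-)+\mathbf I\{s\text{ has a free unit}\}\sum_jp_j\max_k\big(f_{jk}-\mathbf E_{S_{jk}}g_n(s,D)\big)^+. \tag{2}$$

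A deterministic Markov policy that attains the maxima in (2) is called *greedy*. It is optimal among all randomized non-anticipatory policies. For any $g$ with $g(1)=0$,

$$\mathbf E_S\,g(D)=\sum_{u<d}S(u)\big(g(u+1)-g(u)\big). \tag{3}$$

**Lemma 1.** *Suppose $f\le B$, where $B>0$.*

*(a) $V_n$ is nonincreasing in $s$, and $V_n(0)-V_n(s)\le Bd$. Hence $g_n(s,\cdot)$ is nondecreasing, with values in $[0,Bd]$.*

*(b) The limit $\rho(p,S,f)=\lim_nV_n(0)/n$ exists, and $n\rho\le V_n(0)\le n\rho+Bd$.*

*(c) $\rho$ is nondecreasing in $p$ and $f$, and nonincreasing in $S$. Removing total mass $\xi$ from $p$ lowers $\rho$ by at most $B\xi$.*

*(d) Let $\rho^*=\inf_w\rho(p,S,w\cdot r)\in[0,1]$, where $w$ ranges over probability vectors on $[I]$. Then $T\cdot\mathrm{OPT}^*\le T\rho^*+d$.*

It therefore suffices to earn nearly $\rho^*$ per step in every utility.

### 4.2 Algorithm design

EE-PP restarts in *phases* separated by $d$ rejections. The first phase has length $2IJKd$, and each later length is the square of the previous one. We describe a phase of length $\bar T$, and set

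$$L=\lceil4\log_2(2IJKd\bar T)\rceil,\qquad \eta(n)=\sqrt{2L/n}.$$

The phase consists of epochs $e=0,1,\dots$, each made of $M$ blocks. Epoch $e$ uses a planning horizon $\ell=\ell_e=2^ed$ and an exploration bonus $b=b_e$. Section 5.1 specifies $M$ and $b_e$. Each block uses three procedures.

**Procedure ①: building a virtual model.** The observed types form stream $0$, and the outcomes of arm $a$ form stream $a$. Each stream has $L$ *pools*, which are unordered multisets with capacities $1,2,4,\dots,2^{L-1}$. A new sample enters the non-full pool with the fewest samples, with ties broken by lowest capacity. The last pool never fills. The planner may inspect only full pools.

At the start of a block, let $N_a$ be the number of samples in stream $a$, and let $n_a$ be the size of its largest full pool. Hats denote empirical statistics of that pool. If no pool is full, set $n_a=1$ and set these statistics to zero. The *virtual model* is

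$$\begin{aligned}
\underline p_j&=\Big(\big(\sqrt{\hat p_j}-6\eta(n_0)\big)^+\Big)^2,\\
\bar S_a(u)&=\min\Big\{1,\big(\sqrt{\hat S_a(u)}+6\eta(n_a)\big)^2\Big\},\\
\underline r_{i,a}&=\max\{-1,\hat r_{i,a}-6\eta(n_a)\}.
\end{aligned}\tag{4}$$

The pools have two properties:

$$\text{each later sample brings its pool to size at least }n_a,\qquad N_a+1\le2Ln_a. \tag{5}$$

For the first, all non-full pools had at least $n_a-1$ samples when the pool of capacity $n_a$ filled. For the second, the pool of capacity $2n_a$ is not full, and the sizes of non-full pools differ by at most one.

**Procedure ②: planning.** Consider a randomized policy $\pi$ that runs for $\ell$ steps in the virtual model, starting from the empty state. Put

$$v_i(\pi)=\mathbf E\sum_{t\le\ell}\underline r_{i,a_t},\qquad Z_t=\sum_{t'\le t}\frac1{n_{a_{t'}}},\qquad q(\pi)=\mathbf P(Z_\ell\ge2L),$$

where the sums run over admissions. The *plan* is a maximizer of

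$$\min_iv_i(\pi)+b\,q(\pi). \tag{6}$$

After $\min\{Z_t,2L\}$ is added to the state, this is a linear program in occupation measures. Its size is polynomial in $I,J,K,\bar T$ and $d^C$, because each $n_a$ is a power of two.

**Procedure ③: exact emulation.** The routine EMULATE takes a real sample $X$ and a target law $\nu$.

1. Insert $X$ into its pool. Let $\hat\nu$ be the empirical law of the types, or of the durations, in that pool, *including* $X$.
2. Couple $\hat\nu$ with $\nu$. Use a maximal coupling for types and the quantile coupling for durations.
3. Return a draw of the second coordinate, conditioned on the first being the type or duration of $X$.

**Algorithm 1: one block of EE-PP**

1. Compute the virtual model (4) and the plan $\pi$ from (6).
2. A *cycle* is a fresh run of $\pi$ from the empty virtual state, followed by $d$ rejections. Its length is $h=\ell+d$. Line up three cycles and draw $U$ uniformly from $\{0,\dots,h-1\}$.
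3. Simulate the first $U$ steps privately in the virtual model. This takes no real time.
4. Play the next $2h$ steps for real. In each step, show $\pi$ the virtual type returned by EMULATE with target $\underline p$. If $\pi$ admits with arm $a$, take its action. Then show $\pi$ the virtual duration returned by EMULATE with target $\bar S_a$.
5. Reject for $d$ steps.

The real type is passed to EMULATE at every step, including rejection steps. There is also a *safety stop*. If a virtual type lies outside $\{j(t),\varnothing\}$, or a virtual duration is shorter than the real one, the controller rejects for the rest of the phase. Until then, each real job is covered by a virtual job, so the capacity constraint always holds.

## 5 Main Theoretical Results and Analysis

### 5.1 The design of $M$ and $b_e$

We take

$$M=6JKL,\qquad b_e=4000L^2\big(\sqrt{\sigma\ell_e}+d\big).$$

Call the statistics of $n$ samples *accurate* if the applicable inequalities below hold for all $j,u,i$:

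$$|\sqrt{\hat p_j}-\sqrt{p_j}|\le\eta(n),\quad \big|\sqrt{\hat S_a(u)}-\sqrt{S_a(u)}\big|\le\eta(n),\quad|\hat r_{i,a}-r_{i,a}|\le\eta(n). \tag{7}$$

A virtual model is accurate if the statistics used in (4) are. Its *gap* is

$$\Delta=\rho^*-\inf_w\rho(\underline p,\bar S,w\cdot\underline r).$$

For an accurate model, $\Delta\in[0,1]$ by Lemma 1(c).

**Theorem 1.** *Suppose a block has an accurate virtual model with $\ell\Delta\le b$. Then its plan satisfies*

$$\text{(a)}\ \ \min_iv_i\ge\ell\rho^*+d-b\big(\tfrac14+q\big),\qquad\text{(b)}\ \ \ell\Delta\le b\big(\tfrac14+q\big).$$

Part (a) bounds the loss of a block by $O(b)$. Part (b) shows that one block with $q\le1/4$ makes the gap small enough for the next epoch. The choice of $M$ ensures that such a block occurs with high probability.

### 5.2 Main competitive results

Let $L_T=\log_2(2IJKdT)$. All implied constants are absolute.

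**Theorem 2.** *For every instance and every $T\ge1$, EE-PP satisfies*

$$\mathrm{Reg}(T)=O\Big(L_T^{5/2}\sqrt{JK\sigma T}+L_T^4\,JKd\Big).$$

The leading term decreases with capacity until $C=d$. The next theorem shows that this dependence is the right one.

**Theorem 3.** *Fix $I,J,C,d\ge1$, $K\ge2$ and $T\ge JK\sigma$. For every policy, even one that knows $T$ and $p$, some instance has*

$$\mathrm{Reg}(T)\ge\tfrac1{600}\sqrt{JK\sigma T}-d.$$

The hard instances have identical utilities. Thus, in the range where the bounds match, fairness raises the minimax regret by at most logarithmic factors.

For large $C$ there is an efficient alternative. Let $m_a$ be the mean duration of arm $a$, and consider the fluid value

$$\lambda^*=\max\Big\{\min_i\sum_ay_ar_{i,a}:\ y\ge0,\ \sum_ky_{jk}\le p_j\ \forall j,\ \sum_ay_am_a\le C\Big\}. \tag{8}$$

The expected arm counts of any policy, divided by $T+d$, are feasible for (8). Hence $T\cdot\mathrm{OPT}^*\le T\lambda^*+d$.

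**Theorem 4.** *Fix $\varepsilon>0$ and put $\zeta=\exp[C(\frac{\varepsilon}{1+\varepsilon}-\ln(1+\varepsilon))]$. There is a policy that solves only linear programs of the form (8) and satisfies, for all $T$,*

$$\min_i\mathbf E\sum_{t\le T}R_i(t)\ge\frac{1-\zeta}{1+\varepsilon}\,T\lambda^*-O\Big(L_T\sqrt{JK\sigma T}+L_T^2\,JKd\Big).$$

For the best $\varepsilon$, this ratio is at least the ratio $(1-\frac1{2C})\max_\varepsilon(\frac1{1+\varepsilon}-\zeta)^+$ of [1, Theorem 2].

### 5.3 Proof of Theorem 1

The factor $d/C$ comes from the following lemma. An opportunity cost can be of order $d$, but an optimal policy rarely incurs such a cost.

**Lemma 2.** *Run a greedy policy from the empty state for $H$ steps in a scalar model with $f\le2$, where $d$ divides $H$. Let $G_t=g_{H-t}(s_t,D(t))$ if a job is admitted at step $t$, and let $G_t=0$ otherwise. Then $\mathbf EG_t\le2$ and*

$$\sum_{t\le H}\mathbf P(G_t>x)\le\frac{24\sigma H}{x^2}\qquad\text{for all }x>0.$$

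This tail bound controls the effect of lengthening the durations.

**Lemma 3.** *Let $f\le1$, $\theta>0$ and $0\le\epsilon_a\le1/\theta$. Put $S'_a=\min\{1,S_a+\sqrt{\epsilon_aS_a}\}$ and $f'_a=f_a+\theta\epsilon_a$. Then*

$$\rho(p,S',f')\ge\rho(p,S,f)-7\sigma\ln^2(1+2d)/\theta.$$

We now prove Theorem 1. Put $\delta_a=400L/n_a$, so that $14\eta(n_a)\le\sqrt{\delta_a}$. Accuracy gives $\underline p\le p$ and

$$\begin{gathered}
S_a\le\bar S_a\le\big(\sqrt{S_a}+\tfrac12\sqrt{\delta_a}\big)^2,\qquad r_{i,a}-\sqrt{\delta_a}\le\underline r_{i,a}\le r_{i,a},\\
\xi:=\sum_j(p_j-\underline p_j)\le\sqrt{J\delta_0}.
\end{gathered}\tag{9}$$

In epoch $0$ we have $\ell\xi\le d$. In a later epoch, at least $M\ell$ steps have elapsed, so $n_0\ge J\ell$ by (5). In both cases,

$$\ell\xi\le d+20\sqrt{L\ell}. \tag{10}$$

A randomized policy is a mixture of finitely many deterministic ones. By the minimax theorem, (a) follows if for each $w$ we find a policy in the virtual model with

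$$w\cdot v+bq\ge\ell\rho^*+d-b/4. \tag{11}$$

**An intermediate model.** Fix $w$. Put $f=w\cdot r$, $\underline f=w\cdot\underline r$ and $\theta=\sqrt{\sigma\ell}/20$. Call arm $a$ *known* if $\theta\delta_a\le1$. Let $\epsilon_a=\delta_a$ for known arms and $\epsilon_a=0$ for the others, and define $S',f'$ as in Lemma 3.

Let $V'$ and $\rho'$ belong to the model $(\underline p,S',f')$, in which $f'\le2$. Lemmas 1(c) and 3 give

$$\rho'\ge\rho^*-\xi-7\sigma L^2/\theta. \tag{12}$$

**The comparison policy.** In the virtual model, follow the greedy policy of $V'$, with one change: if it recommends an arm that is not known, admit only with probability $1/2$. Do this through step $\tau$, the first step with $Z_\tau\ge2L$, or $\tau=\ell$ if there is none. Afterwards, follow the greedy policy of $(\underline p,\bar S,\underline f)$.

Put $c_a=(3\theta+d)\delta_a$. We claim that on $\{t\le\tau\}$,

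$$\mathbf E\big[\underline f_{a_t}+c_{a_t}+V'_{\ell-t}(s_{t+1})\mid\text{past}\big]\ge V'_{\ell-t+1}(s_t)-1/\theta. \tag{13}$$

Let $g\in[0,2d]$ be the current opportunity cost under $V'$. By (2), it suffices to show that each recommended arm $a$ gains at least $f'_a-\mathbf E_{S'_a}g-1/\theta$ over rejection.

- If $a$ is known, (9) gives $\bar S_a\le S'_a+\delta_a/4$. By (3), $\mathbf E_{\bar S_a}g\le\mathbf E_{S'_a}g+d\delta_a/2$. Also $\underline f_a\ge f_a-\sqrt{\delta_a}\ge f_a-\theta\delta_a-1/\theta$. The gain $\underline f_a+c_a-\mathbf E_{\bar S_a}g$ is therefore large enough.
- Otherwise, use $\bar S_a\le2S_a+\delta_a/2$, which gives $\mathbf E_{\bar S_a}g\le2\mathbf E_{S_a}g+d\delta_a$. The gain is
$$\tfrac12\big(\underline f_a+c_a-\mathbf E_{\bar S_a}g\big)\ge\tfrac12(3\theta\delta_a-1)-\mathbf E_{S_a}g\ge1-\mathbf E_{S_a}g\ge f'_a-\mathbf E_{S'_a}g.$$

This proves (13).

**Summation.** Since $Z_\tau\le2L+1$ and $L\ge4$, we have $\sum_{t\le\tau}\delta_{a_t}\le900L^2$. Summing (13) up to $\tau$ and applying Lemma 1(a,b) gives

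$$\mathbf E\sum_{t\le\tau}\underline f_{a_t}\ge\rho'\,\mathbf E\tau-2d-900L^2(3\theta+d)-\ell/\theta.$$

By the same lemma, the remaining steps earn at least $(\rho^*-\Delta)\mathbf E[\ell-\tau]-d$. The event $\tau<\ell$ implies $Z_\ell\ge2L$, so $\Delta\,\mathbf E[\ell-\tau]\le\ell\Delta q\le bq$. With (10) and (12),

$$\begin{aligned}
w\cdot v+bq&\ge\ell\rho^*-\ell\xi-8\sigma L^2\ell/\theta-900L^2(3\theta+d)-3d\\
&\ge\ell\rho^*-300L^2\sqrt{\sigma\ell}-(900L^2+4)d.
\end{aligned}$$

This implies (11), and hence (a).

Finally, Lemma 1(b) gives $\min_iv_i\le\ell\rho(\underline p,\bar S,w\cdot\underline r)+d$ for the plan and every $w$. Thus $\min_iv_i\le\ell(\rho^*-\Delta)+d$. Combining this with (a) proves (b). ∎

## 6 Extending to Quasi-full Feedback

Under the quasi-full feedback of [1], the outcomes of all $K$ actions are revealed whenever a unit is free. For this setup, [1] obtains $(1-O(\sqrt{\log C/C}),1/2)$, with leading additive term $\tilde O(Jd\sqrt T)$.

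We modify EE-PP to keep one outcome stream per type. Whenever a request is admitted, the $K$-tuple of outcomes enters the stream of its type. We also take $M=6JL$.

**Theorem 5.** *Under quasi-full feedback, the modified policy has*

$$\mathrm{Reg}(T)=O\big(L_T^{5/2}\sqrt{J\sigma T}+L_T^4Jd\big).$$

*If $K\ge2$ and $T\ge J\sigma$, every policy has regret at least $\frac1{600}\sqrt{J\sigma T}-d$ on some instance.*

## 7 Conclusion

Fair allocation of reusable resources can be learned without any multiplicative loss. For $K\ge2$ and $T$ above a constant times $JKd\min\{C,d\}$, the minimax regret is $\tilde\Theta(\sqrt{JKT\max\{1,d/C\}})$.

We have not determined the rate for shorter horizons, where the term $JKd$ dominates. Our ratio-one policy is efficient only for fixed $C$. It also uses the assumption of [1] that durations are revealed on admission.

## A Proofs

### A.1 Proof of Lemma 1

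(a) A policy that is feasible from $s$ is feasible from any $s'\le s$, which gives monotonicity. Starting from $s$, simulate the optimal policy for the empty state. Replace its jobs in the first $d$ steps by privately sampled ones. The initial jobs have left by then, so all later admissions can be made for real. The loss is at most $Bd$.

(b) Splitting the horizon and using (a) gives

$$V_{n+m}(s)\le V_n(s)+V_m(0),\qquad V_{n+m}(0)\ge V_n(0)+V_m(0)-Bd. \tag{14}$$

Thus $V_n(0)$ is subadditive and $V_n(0)-Bd$ is superadditive. Fekete's lemma gives the limit and both bounds.

(c) The map $V_n\mapsto V_{n+1}$ in (2) preserves order and commutes with adding constants. Fix $V_n$ with the properties in (a). By (3), the right side of (2) is nondecreasing in $p,f$ and nonincreasing in $S$. Each positive part in (2) is at most $B$, so removing mass $\xi$ lowers the right side by at most $B\xi$. Induct on $n$.

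(d) For every policy and every $w$, we have $\min_i\mathbf E\sum_tR_i(t)\le\mathbf E\sum_tw\cdot r_{a_t}\le T\rho(p,S,w\cdot r)+d$. ∎

### A.2 Proof of Lemma 2

A greedy policy admits only if the expected opportunity cost is at most $f_a$. Hence $\mathbf E[G_t\mid\text{past}]\le2$. Also $0\le G_t\le2d$.

Fix a window $W=\{t_0+1,\dots,t_0+d\}$. Let $\tau$ be the first $t\in W$ with $G_t>x$, and let $\tau=\infty$ if there is none.

**Adding a unit.** Define a policy for $C+1$ units as follows. It follows the greedy policy through step $\tau$. It then assigns the job just admitted to the spare unit and continues greedily from $s_\tau^-$. By the definition of $G_\tau$, its expected reward is

$$V_H(0)+\mathbf E[G_\tau\mathbf I\{\tau<\infty\}].$$

It has at most $C+1$ jobs in service at any step, and at most $C$ outside $W'=\{t_0+1,\dots,t_0+2d\}$.

**Removing a random unit.** On admission, give each job of this policy the smallest color in $[C+1]$ not held by a job in service. Jobs in service together have different colors.

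Draw a uniform color $\chi$ independently. Simulate the policy, but reject every job of color $\chi$ arriving in steps $t_0-d+1,\dots,t_0+2d$. Sample the durations of these rejected jobs privately. The simulated trajectory keeps its law and is independent of $\chi$.

No real job of color $\chi$ is in service during $W'$. The resulting policy is therefore feasible with $C$ units, and it is non-anticipatory. Its expected loss from the rejections is at most $2\cdot3d/(C+1)\le6\sigma$. Its value cannot exceed $V_H(0)$, so

$$x\,\mathbf P(\tau<\infty)\le\mathbf E[G_\tau\mathbf I\{\tau<\infty\}]\le6\sigma.$$

**Counting exceedances.** We have $G_\tau\le2d$, and each later cost has conditional mean at most $2$. Therefore

$$x\sum_{t\in W}\mathbf P(G_t>x)\le\mathbf E\sum_{t\in W,\ t\ge\tau}G_t\le4d\,\mathbf P(\tau<\infty)\le24\sigma d/x.$$

Sum over the $H/d$ windows. ∎

### A.3 Proof of Lemma 3

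Put $\Lambda=\ln(1+2d)\ge1$ and fix a multiple $H$ of $d$. For $\gamma\in[0,1]$, let $S^\gamma=S+\gamma(S'-S)$ and $f^\gamma=f+\gamma\theta\epsilon\le2$. Let $\phi(\gamma)$ be the value $V_H(0)$ in this model. It is a maximum of finitely many polynomials, so it is Lipschitz.

Fix $\gamma\in(0,1)$ at which $\phi$ is differentiable. Let $\pi$ be greedy for model $\gamma$, and let $g^t=g_{H-t}(s_t,\cdot)$ be its opportunity cost at step $t$. Let $\psi(\gamma')$ be the value of $\pi$ in model $\gamma'$. Then $\psi\le\phi$ with equality at $\gamma$, so $\phi'(\gamma)=\psi'(\gamma)$.

Telescope the value functions of model $\gamma$ along a run of $\pi$ in model $\gamma'$. By (2) and (3),

$$\psi(\gamma')-\psi(\gamma)=(\gamma'-\gamma)\,\mathbf E^{\gamma'}\sum_t\big(\theta\epsilon_{a_t}-A_t\big),$$

where $A_t=0$ at rejections and otherwise

$$A_t=\sum_{u<d}\big(S'_{a_t}(u)-S_{a_t}(u)\big)\big(g^t(u+1)-g^t(u)\big).$$

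Letting $\gamma'\to\gamma$ gives $\phi'(\gamma)=\mathbf E^\gamma\sum_t(\theta\epsilon_{a_t}-A_t)$.

Let $Q_t(x)=\mathbf P(G_t>x\mid s_t,a_t)$. Since $g^t$ is nondecreasing, $Q_t(x)=S^\gamma_{a_t}(u)$ for $x\in[g^t(u),g^t(u+1))$. Also $S'_a-S_a\le\sqrt{\epsilon_aS^\gamma_a}$. By the AM–GM inequality,

$$A_t\le\int_0^{2d}\sqrt{\epsilon_{a_t}Q_t(x)}\,dx\le\int_0^{2d}\Big(\frac{\theta\epsilon_{a_t}}{\Lambda(1+x)}+\frac{\Lambda(1+x)Q_t(x)}{4\theta}\Big)dx.$$

The first term integrates to $\theta\epsilon_{a_t}$. For the second, use $\mathbf EG_t\le2$, and apply the tail bound of Lemma 2 for $x\ge1$:

$$\int_0^{2d}(1+x)\sum_t\mathbf P(G_t>x)\,dx\le2H+\tfrac12H+24\sigma H\ln(2d)\le28\sigma\Lambda H.$$

Hence $\phi'(\gamma)\ge-7\sigma\Lambda^2H/\theta$ almost everywhere. Integrate over $\gamma$, divide by $H$, and let $H\to\infty$. ∎

### A.4 Proof of Theorem 2

Consider one phase. Give each pool its own independent tape of i.i.d. samples, read in order. This produces the correct law, because the receiving pool is determined before each sample is drawn.

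On the same tapes and coins, define an *ideal process*. It has no safety stop and ignores the real capacity constraint. Each admission draws its outcome from the arm named by the virtual type and the chosen action. The ideal and real processes agree until the safety stop.

The *public history* $\mathcal G$ consists of the shifts $U$, the coins of the plans, the private simulations, the outputs of EMULATE, and the contents of full pools. It determines the plans, the pool sizes, the next receiving pool and the next target law.

**Lemma 4.** *In the ideal process, each output of EMULATE has its target law, conditionally on the preceding public history.*

*Proof.* We maintain the following invariant: given $\mathcal G$, the non-full pools are independent, and each is distributed as a multiset of i.i.d. samples of its current size.

Insert a fresh sample $X$. The enlarged pool is again an i.i.d. multiset. By exchangeability, given $\mathcal G$ and all pool contents after the insertion, $X$ is a uniform element of its pool. Its type or duration thus has conditional law $\hat\nu$, and the output has conditional law $\nu$.

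The law $\nu$ depends only on $\mathcal G$. So the output is conditionally independent of the pool contents, and adding it to $\mathcal G$ preserves the invariant. Revealing a pool that has just filled also preserves it, because the pools are independent. So does revealing fresh coins. ∎

Consequently, given the public history at the start of a block and given $U$, the cycles of that block are independent runs of the plan in the virtual model, the last one truncated.

**Concentration.** Let $\mathcal E$ be the event that (7) holds for the first $n$ entries of every tape, for all $n\le\bar T$. Each inequality fails with probability at most $2e^{-L}$. For means this is Hoeffding's inequality. For frequencies it follows from the Chernoff bound $e^{-n\,\mathrm{kl}(x,y)}$ and the inequality $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. Thus

$$\mathbf P(\mathcal E^c)\le4L\bar TIJKd\,e^{-L}\le1/\bar T.$$

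On $\mathcal E$, every virtual model is accurate, and two further facts hold.

- *The safety stop never occurs.* By (4), (5) and (7), a receiving pool has type frequencies at least $\underline p$, or an empirical survival function at most $\bar S_a$. The maximal coupling then returns $j(t)$ or $\varnothing$, and the quantile coupling never shortens a duration.
- *The gap $\Delta$ never increases.* When $n_a$ changes, it at least doubles. Before clipping and squaring, the estimates in (4) have a pessimistic margin between $5\eta(n_a)$ and $7\eta(n_a)$. Since $7/\sqrt2<5$, the new model is no more pessimistic than the old one in any coordinate. Apply Lemma 1(c).

**The gap stays small.** Let $X_m$ indicate that the middle cycle of block $m$ has $Z_\ell\ge2L$. This cycle is played entirely for real. By Lemma 4, the conditional mean of $X_m$ is the value $q_m$ of the plan.

If $X_m=1$, then (5) shows that the new counts $N'_a$ satisfy $\sum_a(N'_a-N_a)/(N_a+1)\ge1$. The product of $N_a+1$ over all arms then at least doubles. This can happen at most $JK\log_2(\bar T+1)\le JKL/4$ times in the phase.

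When $q_m>1/4$, the conditional mean of $2^{-X_m}$ is at most $7/8$. Hence, for each completed epoch,

$$\mathbf P(q_m>\tfrac14\text{ in all its blocks})\le2^{JKL/4}(7/8)^M\le2^{-3L/4}\le\bar T^{-3}.$$

So with probability at least $1-2/\bar T$, the event $\mathcal E$ holds and every completed epoch has a block with $q\le1/4$.

On this event, every block meets the hypothesis of Theorem 1. In epoch $0$, we have $\ell_0\Delta\le d\le b_0$. If the hypothesis holds throughout epoch $e$, then a block with $q\le1/4$ has $\ell_e\Delta\le b_e/2$ by Theorem 1(b). Since $\Delta$ never increases, $\ell_{e+1}\Delta\le b_{e+1}$ throughout the next epoch.

**Summing the losses.** Fix $i$, and define the loss at step $t$ as $\rho^*-R_i(t)$. Whether a block meets the hypothesis of Theorem 1 is determined at its start. Condition on the public history at the start of such a block.

Each of its $2h$ played steps has a uniform position in a cycle, because of the shift $U$. Since $r\ge\underline r$, each has expected utility at least $v_i/h$. By Theorem 1(a), every prefix of the block has expected loss at most

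$$2(h\rho^*-v_i)^++d\le\tfrac52b+d\le3b.$$

The other blocks contribute at most $4$ in total expectation. Returning to the real process costs at most $2\bar T\,\mathbf P(\mathcal E^c)\le2$.

Suppose step $T'\le\bar T$ of the phase lies in epoch $E$. Then $E<L$, and $M\ell_E\le T'$ if $E\ge1$. Also $\sqrt{\sigma\ell_0}\le d$. The expected loss through step $T'$ is therefore at most

$$3M\sum_{e\le E}b_e+6=O\big(L^{5/2}\sqrt{JK\sigma T'}+L^4JKd\big).$$

Across the phases begun by time $T$, the values of $L$ grow geometrically, and the last is $O(L_T)$. Sum over these phases, add $d$ for each pause between them, and apply Lemma 1(d). ∎

### A.5 Proof of Theorem 3

Take all utilities equal and the types uniform. Put

$$\mu=\min\{1/2,\,2/\sigma\},\qquad\epsilon=\tfrac1{12}\sqrt{JK/(\mu T)}\le1.$$

Each type $j$ has a *good* action $k_j$, chosen independently and uniformly. A job is *unlucky* with probability $\mu$ under the good action, and with probability $\mu(1+\epsilon)$ under any other action.

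- If $\sigma<4$, all durations are $1$. An unlucky job has utility $0$, and other jobs have utility $1$.
- If $\sigma\ge4$, all utilities are $1$. An unlucky job has duration $d$, and other jobs have duration $1$. Here $\mu=2C/d$.

Let $N$ count the admissions up to time $T$, and let $N_{\rm bad}$ count those that use an action that is not good. We claim that

$$\mathbf EN\ge T/3-\mathrm{Reg}(T),\qquad\mathrm{Reg}(T)\ge\tfrac\epsilon2\mathbf EN_{\rm bad}-d. \tag{15}$$

If $\sigma<4$, the optimum is $T/2$ and both claims are immediate. Suppose $\sigma\ge4$.

**The optimum is large.** Consider the policy that uses the good action whenever a unit is free. At each blocked step, $C$ unlucky jobs are in service. For this policy, $C(T-\mathbf EN)\le d\mu\,\mathbf EN=2C\,\mathbf EN$. Thus $V_T(0)\ge T/3$, which gives the first claim.

**Mistakes are costly.** For a state $s$ with a free unit, (2) and Lemma 1(a) give

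$$1-\mu g_n(s,d)\le V_{n+1}(s)-V_n(s^-)\le V_{n+1}(s)-V_n(s).$$

By (14), the right side sums to at most $V_d(0)$ over any $d$ consecutive values of $n$. At most $C$ unlucky jobs can start within $d$ steps, so $V_d(0)\le C/\mu=d/2$. Hence $\mu g_n(s,d)$ averages at least $1/2$ over any $d$ consecutive values of $n$.

Extend the given policy by rejecting after time $T$. Its regret at horizon $T'$ is the expected sum of its one-step shortfalls from the maximum in (2). These are nonnegative, and a bad admission at step $t$ has shortfall at least $\epsilon\mu g_{T'-t}(s_t,d)$. Average over $T'=T,\dots,T+d-1$ and use $\mathrm{Reg}(T')\le\mathrm{Reg}(T)+d$. This gives the second claim.

**Mistakes are frequent.** Fix $j$ and the good actions of the other types. Let $\mathbf P_k$ be the law of the history, including the policy's coins, when $k_j=k$. Let $\mathbf P_0$ be the law when type $j$ has no good action.

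Let $N_{jk}$ count the uses of arm $(j,k)$, and put $N_j=\sum_kN_{jk}$. Let $\pi_t(k)$ be the probability, given the history before step $t$, that the policy uses action $k$ if type $j$ arrives. Define

$$Y_k=\frac1J\sum_{t\le T}\Big(\pi_t(k)-\frac1K\sum_{k'}\pi_t(k')\Big).$$

Then $\sum_kY_k=0$, and $Y_k$ ranges over an interval of length $T/J$. Under each of these laws, $Y_k$ has the same mean as $N_{jk}-N_j/K$.

The chain rule and the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give

$$\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_k)\le2\mu\epsilon^2\,\mathbf E_0N_{jk}. \tag{16}$$

Since $\sum_k\mathbf E_0N_{jk}\le T/J$, Pinsker's and Jensen's inequalities yield

$$\frac1K\sum_k\mathbf E_kY_k\le\frac TJ\,\epsilon\sqrt{\frac{\mu T}{JK}}=\frac T{12J}.$$

Now average over all the good actions, and let $\mathcal R\ge0$ be the average regret. Summing over $j$ and using (15),

$$\mathbf EN_{\rm bad}\ge(1-1/K)\,\mathbf EN-T/12\ge T/12-\mathcal R/2.$$

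By (15) again, $\frac54\mathcal R\ge\epsilon T/24-d$. Since $1/\mu\ge\sigma/2$, we conclude that

$$\mathcal R\ge\epsilon T/30-d\ge\tfrac1{600}\sqrt{JK\sigma T}-d.\qquad∎$$

### A.6 Proof of Theorem 4

We combine discarding with an optimistic linear program in the style of [7]. Use the phases of EE-PP. As in A.4, it suffices to treat a horizon $T\le\bar T$ within one phase.

**The policy.** Divide the phase into stages. At the start of a stage, compute statistics from all samples of the phase, with $n_a=\max\{1,N_a\}$ and $\delta_a=400L/n_a$. The stage ends when some stream, possibly stream $0$, reaches $2n_a$ samples. It is followed by $d$ rejections. There are $O(JKL)$ stages.

Define $\underline p,\bar S$ by (4). Define $\bar p,\underline S,\bar r$ with the opposite margins, clipping negative square roots at zero. Let $\underline m_a,\bar m_a$ be the mean durations under $\underline S_a,\bar S_a$. Let $y$ solve (8) with data $(\underline p,\underline m,\bar r)$, and put

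$$\gamma=\frac1{1+\varepsilon},\qquad\phi=\frac C{\max\{C,\sum_ay_a\bar m_a\}}.$$

During the stage, offer action $k$ to a request of type $j$ with probability $\gamma\phi y_{jk}/\bar p_j$. Carry out the offer if a unit is free.

All stages have accurate statistics with probability at least $1-1/\bar T$. Inaccurate stages thus cost $O(1)$ in expectation, and we consider only accurate ones.

**Utility at an unblocked step.** By construction and Cauchy–Schwarz,

$$\bar m_a-\underline m_a\le2\sqrt{d\,\underline m_a\delta_a}+d\delta_a,\qquad\xi:=\sum_j(\bar p_j-\underline p_j)\le2\sqrt{J\delta_0}+J\delta_0.$$

Accuracy gives $0\le\bar r_{i,a}-r_{i,a}\le\sqrt{\delta_a}$. Scaling an optimal solution of (8) by $\underline p_j/p_j$ shows that $\min_i\sum_ay_a\bar r_{i,a}\ge\lambda^*-\xi$.

Arm $a=(j,k)$ is offered at rate $z_a=\gamma\phi y_ap_j/\bar p_j$. If $\underline p_j>0$, then $\sqrt{p_j}>5\eta(n_0)$, so $\bar p_j\le6p_j$. Therefore

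$$z_a\ge\gamma\phi y_a/6,\qquad\sum_a|\gamma\phi y_a-z_a|\le\xi,\qquad\sum_az_am_a\le\gamma C.$$

Put $\psi=\phi\sum_ay_a\delta_a$ and $\omega=\sum_az_a\delta_a\ge\gamma\psi/6$. Since $\sum_ay_a\underline m_a\le C$, Cauchy–Schwarz gives

$$(1-\phi)C\le\phi\sum_ay_a(\bar m_a-\underline m_a)\le2\sqrt{dC\psi}+d\psi.$$

The expected utility $i$ at an unblocked step is thus

$$\sum_az_ar_{i,a}\ge\gamma\phi\lambda^*-2\xi-\gamma\sqrt\psi\ge\gamma\lambda^*-2\xi-8\sqrt{\sigma\omega}-6\sigma\omega. \tag{17}$$

If the $n$th sample of a stream is drawn during a stage, then $\delta_a\le800L/n$. So the expected sum of $\omega$ over unblocked steps is at most $\mathbf E\sum_t\delta_{a_t}=O(JKL^2)$. Likewise, the sum of $\xi$ is $O(\sqrt{JLT}+JL^2)$. By Cauchy–Schwarz, the errors in (17) total $O(L\sqrt{JK\sigma T}+L^2JK\sigma)$ in expectation.

**Blocked steps.** Extend the offers of a stage to an infinite i.i.d. sequence, giving fictitious durations to offers that are not carried out. Step $n>d$ of the stage is blocked only if at least $C$ of the preceding $d-1$ offers would still be in service.

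That number is a sum of independent indicators with total mean at most $\gamma C$. By Chernoff's bound, it reaches $C$ with probability at most $(1+\varepsilon)^{-C}e^{\varepsilon\gamma C}=\zeta$. It is independent of the event that the stage reaches step $n-d+1$, which is necessary for reaching step $n$.

Summing over steps and stages, the expected number of blocked or paused steps is at most $\zeta T+O(JKLd)$. Together with (17), this proves the theorem. ∎

### A.7 Proof of Theorem 5

For the upper bound, set $n_{(j,k)}=n_j$, and let EMULATE use the duration coordinate of the chosen action. Lemma 4 applies unchanged to pools of tuples, and the union bound for $\mathcal E$ is the same. The product of counts in A.4 now has $J$ factors, so it doubles at most $JL/4$ times. The choice $M=6JL$ suffices for this bound and for (10). The rest of the proof of Theorem 2 gives the result with $J$ in place of $JK$.

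For the lower bound, use the instances of A.5, with outcomes independent across actions and $\epsilon=\frac1{12}\sqrt{J/(\mu T)}$. Inequalities (15) still hold. Each arm is observed at most $T/J$ times in expectation, so the right side of (16) becomes $2\mu\epsilon^2T/J$. The average of $\mathbf E_kY_k$ is again at most $T/(12J)$. The remaining steps give $\mathcal R\ge\epsilon T/30-d\ge\frac1{600}\sqrt{J\sigma T}-d$. ∎
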